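# COUNTING AND COMPUTING ALL SOLUTIONS OF FINITELY VALUED QUASIVARIATIONAL INEQUALITIES UNDER A CONTRACTION CONDITION

Claude

*Autonomous unpublished manuscript*

We consider Ding's generalized strongly nonlinear quasivariational inequality, with $g$ surjective, when the set-valued term has $k$ values counted with multiplicity and is Lipschitz continuous for the matching distance. If Ding's contraction constant $\theta$ is less than one, we prove that there are exactly $k$ solutions, counted with multiplicity. In $\mathbb R^d$ we compute all of them to accuracy $\varepsilon$ in time $(dkL)^{O(\min\{d,k\})}$, where $L$ is logarithmic in $1/\varepsilon$, $1/(1-\theta)$ and the size of the data. This is polynomial time when either the number of values or the dimension is fixed. For at most two values the usual Hausdorff hypothesis suffices. For three values it does not.

## 1. INTRODUCTION

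Ding [8] solved a class of set-valued quasivariational inequalities by projecting them onto a fixed point problem for a set-valued contraction and applying Nadler's iteration [14]. This method does not say how many solutions there are, and it finds only one. It may also need about $(1-\theta)^{-1}\log(1/\varepsilon)$ steps, which is exponential in the number of digits of the contraction constant $\theta$.

For single-valued Euclidean contractions the factor $(1-\theta)^{-1}$ was removed by Sikorski, Tsay and Woźniakowski [15] and by Huang, Khachiyan and Sikorski [12], who used ellipsoid methods. Fearnley *et al.* [9] treated $\ell_p$ norms in fixed dimension by nested bisection. Polynomial query bounds for these norms are due to Chen, Li and Yannakakis [5] and to Haslebacher *et al.* [11]. Polynomial time has recently been reached for fixed finite $p$ [6, 17].

All these results concern single-valued mappings. In the set-valued case, Vlatakis-Gkaragkounis and Xiong [16] formulate Nadler's theorem as a total search problem and study its complexity. Bargetz and Reich [3] study generic convergence of the iteration for mappings with two values. We know of no earlier polynomial-time algorithm in variable dimension, even for one fixed point of a two-valued contraction.

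In this paper we show that a $k$-valued contraction of a Hilbert space, in the matching distance, has exactly $k$ fixed points counted with multiplicity (Theorem 3.1). Our main result is that in $\mathbb R^d$ all of them can be found in polynomial time when $k$ or $d$ is fixed (Theorem 3.3). We then apply both results to quasivariational inequalities.

The obstacle is that an evaluation offers $k$ cutting planes, and only one of them need be valid for a given fixed point. We allow wrong cuts and search the discarded side recursively. The points of the graph responsible for successive wrong cuts are kept on the inverse graph of a single firmly nonexpansive mapping. The counting theorem then limits the depth of the recursion to $k$, and each new cut comes from a problem of dimension less than $k$.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, identified with its dual, and let $P_C$ be the projection onto a nonempty closed convex set $C$. We write $[y_1,\dots,y_k]$ for an unordered list in which repetitions are allowed. The symbol $\#$ counts with multiplicity, and balls $B(y,r)$ are closed. The *matching distance* is
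$$\mathcal G([y_1,\dots,y_k],[z_1,\dots,z_k])=\min_{\tau}\max_i\|y_i-z_{\tau(i)}\|,$$
where $\tau$ runs over the permutations. Throughout, $0\le\theta<1$ and $\delta=1-\theta$.

*Definition 2.1* — A *$k$-valued $\theta$-contraction* assigns to each $x\in H$ an unordered list $\Psi(x)$ of $k$ points, so that
$$\mathcal G(\Psi(x),\Psi(x'))\le\theta\|x-x'\|.$$
The list $\operatorname{Fix}\Psi$ contains each $y$ as many times as $y$ occurs in $\Psi(y)$.

These are multiple-valued functions in the sense of Almgren [1, 7]. They need not have a continuous selection, as $\zeta\mapsto[\pm\theta\sqrt{\zeta|\zeta|}\,]$ on $\mathbb C$ shows for $\theta>0$. Composition with a nonexpansive mapping on either side preserves the class.

Let $K\subset H$ be nonempty, closed and convex. The problem of [8] asks for $x\in H$, $u\in T(x)$ and $v\in A(x)$ such that
$$g(x)\in m(x)+K,\qquad \langle u-v,\,y-g(x)\rangle\ge0\quad\text{for all }y\in m(x)+K .$$
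In [8, Theorem 3.3] the data are Lipschitz continuous with respect to $g$, so they depend only on $z=g(x)$. We assume that $g$ is surjective and take $z$ as the unknown.

The monotone, Hausdorff continuous mapping $T$ is then single-valued. Indeed, if $u,u'\in T(z)$, choose $u_t\in T(z+t(u-u'))$ tending to $u'$ as $t\downarrow0$. Monotonicity gives $\langle u_t-u,u-u'\rangle\ge0$, and so $u=u'$. The problem is therefore to find a pair $(z,v)$ with
$$v\in A(z),\quad z\in m(z)+K,\quad \langle T(z)-v,\,y-z\rangle\ge0\ \text{ for all }y\in m(z)+K. \tag{1}$$

For computation we take $H=\mathbb R^d$. An *evaluation* of $\Psi$ receives a rational point $x$ and an accuracy $\eta$. It returns $k$ rational points, in any order, within matching distance $\eta$ of $\Psi(x)$. *Time* counts evaluations and all other bit operations. Numerical bounds such as $\delta$ are given, and may be taken to be powers of two.

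We need three known facts.

*Lemma 2.1* [10, Theorem 3.2.1 and its proof] — Let $d\ge2$ and $n\ge5d^2$. In each of $n$ rounds, the central-cut ellipsoid method proposes a rational point $c$ and receives a nonzero rational vector $a$. The set of $z\in B(0,1)$ satisfying $\langle a,z-c\rangle\le0$ in every round has volume at most $2^de^{-n/(5d)}$. The points $c$ have length polynomial in $n$, and the work is polynomial in $n$ and the lengths of the vectors $a$.

*Lemma 2.2* (cf. [1, 7]) —

(i) Let $\Psi$ be a $k$-valued $\theta$-contraction and let $x\in H$. For each distinct point $v$ of $\Psi(x)$, of multiplicity $k_v$, there is a $k_v$-valued $\theta$-contraction $\Psi_v$ with $\Psi_v(x)=[v,\dots,v]$. Near $x$, the list $\Psi$ is the union of the lists $\Psi_v$.

(ii) Let $S(s)$, $s\in\mathbb R$, be lists of $k$ points of a Banach space. Suppose that, for each $s$, we have $\mathcal G(S(s'),S(s))\le\theta|s'-s|$ for all $s'$ near $s$. Then $S(s)=[y_1(s),\dots,y_k(s)]$ with $\theta$-Lipschitz curves $y_i$.

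PROOF: (i) Choose $r>0$ so that distinct points of $\Psi(x)$ are at least $5r$ apart. On $B(x,r)$ let $\Psi_v$ consist of the values within $r$ of $v$. An optimal matching between two lists over this ball moves points by at most $2r$, so it respects these groups. Extend $\Psi_v$ to $H$ by composing with $P_{B(x,r)}$.

(ii) By continuity and connectedness the inequality holds for all $s,s'$. On a finite set of parameters, composing optimal matchings between consecutive ones gives a $\theta$-Lipschitz labelling. Each list has finitely many labellings, so a diagonal argument gives such a labelling on $\mathbb Q$. Extend it by continuity. ∎

*Definition 2.2* — Pairs $(x_i,y_i)\in H\times H$ are *compatible* if
$$\langle y_i-y_l,\,x_i-x_l\rangle\ge\|x_i-x_l\|^2\quad\text{for all }i,l .$$

Thus $\varphi:H\to H$ is firmly nonexpansive exactly when all the pairs $(\varphi(y),y)$ are compatible. The next lemma is a constructive form of Kirszbraun's theorem, in the manner of [2, 4].

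*Lemma 2.3* — Let $(x_i,y_i)$, $1\le i\le j$, be compatible, and let $M$ be the affine hull of the $x_i$. There is a firmly nonexpansive $\varphi$ with $\varphi(y_i)=x_i$ and $\varphi=\varphi\circ P_M$. It is evaluated by solving a convex quadratic program in $j$ variables.

PROOF: Put $a_i=P_My_i$ and $b_i=2x_i-a_i$. These points lie in $M$, and compatibility gives $\|b_i-b_l\|\le\|a_i-a_l\|$. For a probability vector $\lambda$, let $a_\lambda=\sum\lambda_ia_i$ and $b_\lambda=\sum\lambda_ib_i$. For $a\in M$ define
$$q_a(\lambda)=\tfrac12\sum_{i,l}\lambda_i\lambda_l\big(\|b_i-b_l\|^2-\|a_i-a_l\|^2\big)-2\|a-a_\lambda\|^2\le0 .$$
Expanding shows that $q_a$ is concave:
$$q_a(\lambda)=\sum_i\lambda_i(\|b_i\|^2-\|a_i\|^2)-\|b_\lambda\|^2-\|a_\lambda\|^2+4\langle a,a_\lambda\rangle-2\|a\|^2 .$$
Let $\lambda$ and $\lambda'$ maximize $q_a$ and $q_{a'}$. Adding the two optimality conditions gives
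$$\|b_\lambda-b_{\lambda'}\|^2\le2\langle a-a',a_\lambda-a_{\lambda'}\rangle-\|a_\lambda-a_{\lambda'}\|^2\le\|a-a'\|^2 .$$
Hence $G(a)=b_\lambda$ is a well defined nonexpansive mapping of $M$ into itself. Since $q_{a_i}$ vanishes at the $i$th vertex of the simplex, $G(a_i)=b_i$. Take $\varphi=\frac12(I+G)\circ P_M$. ∎

## 3. MAIN RESULTS

We first count the fixed points. We then give two algorithms, of which the second uses the first, and finally return to problem (1). Unless otherwise stated, $\Psi$ is a $k$-valued $\theta$-contraction.

Call a nonexpansive mapping $\pi:H\to H$ *regular* if $\#\operatorname{Fix}(\Phi\circ\pi)=l$ for every $l\ge1$ and every $l$-valued $\theta$-contraction $\Phi$.

*Lemma 3.1* — Let $\pi_t$ be regular for $t$ in an interval, and let $\pi_t(y)$ be continuous in $t$ for each $y$. For each $t$ and all $t'$ near $t$, the points $y$ of $\operatorname{Fix}(\Psi\circ\pi_t)$ can be matched with the points $y'$ of $\operatorname{Fix}(\Psi\circ\pi_{t'})$ so that
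$$\|y'-y\|\le\theta\|\pi_{t'}(y')-\pi_t(y)\|. \tag{2}$$

PROOF: Let $y$ be a fixed point of $\Psi\circ\pi_t$, and take the piece $\Psi_y$ of Lemma 2.2(i) at $x=\pi_t(y)$. By regularity, $\Psi_y\circ\pi_{t'}$ has $k_y$ fixed points $y'$. They satisfy (2), because $\Psi_y(x)=[y,\dots,y]$. Hence
$$\delta\|y'-y\|\le\|\pi_{t'}(y)-\pi_t(y)\|.$$
For $t'$ near $t$, the point $y'$ is thus near $y$ and $\pi_{t'}(y')$ is near $x$. So these $k_y$ points form a sublist of $\operatorname{Fix}(\Psi\circ\pi_{t'})$. Distinct $y$ give disjoint sublists. Together they contain $k$ points, so by regularity there are no others. ∎

For a finite-dimensional affine subspace $M$, put $S(M)=\operatorname{Fix}(\Psi\circ P_M)$.

*Lemma 3.2* — The mapping $P_M$ is regular. Moreover, let $u$ be a unit vector parallel to $M$, and let $M_s=\{x\in M:\langle x,u\rangle=s\}$. There are curves $y_i$ such that $S(M_s)=[y_1(s),\dots,y_k(s)]$ and
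$$|\langle y_i(s)-y_i(s'),u\rangle|\le\theta|s-s'|,\qquad \|y_i(s)-y_i(s')\|\le|s-s'|/\delta. \tag{3}$$
Each function $f_i(s)=\langle y_i(s),u\rangle-s$ has a unique zero $s_i$, and $S(M)=[y_1(s_1),\dots,y_k(s_k)]$.

PROOF: We use induction on $\dim M$. If $M=\{x\}$, then $S(M)=\Psi(x)$. Otherwise the mappings
$$P_{M_s}y=P_My+(s-\langle y,u\rangle)u$$
are regular by the induction hypothesis. For a pair matched by Lemma 3.1, the difference $w=y'-y$ satisfies
$$\|w\|^2\le\theta^2\big(\|w\|^2-\langle w,u\rangle^2+(s'-s)^2\big).$$
This says that $N(w)\le\theta|s'-s|$ for the equivalent norm given by
$$N(w)^2=(1-\theta^2)\|w\|^2+\theta^2\langle w,u\rangle^2 .$$
We have $N(w)\ge|\langle w,u\rangle|$ and $N(w)\ge\delta\|w\|$. Lemma 2.2(ii), applied with the norm $N$, now gives (3).

The difference quotients of $f_i$ lie in $[-2,-\delta]$, so $f_i$ has exactly one zero. If $\langle y,u\rangle=s$, then $P_My=P_{M_s}y$, and so $y$ has the same multiplicity in $S(M)$ as in $S(M_s)$. This gives the formula for $S(M)$. As $\Psi$ and $k$ were arbitrary, $P_M$ is regular. ∎

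***Theorem 3.1*** — A $k$-valued $\theta$-contraction of a real Hilbert space has exactly $k$ fixed points, counted with multiplicity.

PROOF: Take finitely many fixed points and let $M$ be their affine hull. They occur in $S(M)$ with the same multiplicities. Hence $\#\operatorname{Fix}\Psi\le k$.

For the reverse inequality we use a weak convergence argument of the kind found in [13]. Choose increasing finite-dimensional linear subspaces $M_n$ with $S(M_n)\subset M_{n+1}$. Write $P_n=P_{M_n}$ and $S(M_n)=[y_n^1,\dots,y_n^k]$. If $R$ bounds the norms of the points of $\Psi(0)$, then $\|y_n^i\|\le R/\delta$.

Pass to a subsequence along which all $k$ sequences converge weakly, and consider one of them, $y_n\rightharpoonup y$. Then $y$ lies in the closure of $\bigcup M_n$, so $P_ny\to y$. Along a further subsequence, $\|y_n-y\|$ has a limit $r$ and some fixed $v\in\Psi(y)$ satisfies
$$\|y_n-v\|\le\theta\|P_ny_n-y\|\le\theta\|y_n-y\|+\|P_ny-y\|.$$
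In the limit, $r^2+\|y-v\|^2\le\theta^2r^2$. Thus $y_n\to y$ and $y\in\Psi(y)$.

We may therefore assume that all $k$ sequences converge strongly to fixed points. For large $n$, the terms of those converging to $y$ form a sublist of $\operatorname{Fix}(\Psi_y\circ P_n)$, where $\Psi_y$ is the piece at $x=y$. By Lemma 3.2 there are at most $k_y$ of them. Summing over $y$ gives $\#\operatorname{Fix}\Psi\ge k$. ∎

In particular, every nonexpansive mapping is regular. The next lemma shows that one evaluation determines the distances to all the fixed points up to a factor $1/\delta$.

*Lemma 3.3* — For $y\in H$ and $r\ge0$,
$$\#\big(\operatorname{Fix}\Psi\cap B(y,r)\big)\le\#\big(\Psi(y)\cap B(y,r/\delta)\big), \tag{4}$$
$$\#\big(\Psi(y)\cap B(y,r)\big)\le\#\big(\operatorname{Fix}\Psi\cap B(y,r/\delta)\big). \tag{5}$$

PROOF: Let $\pi_t(z)=y+t(z-y)$ for $0\le t\le1$. The list $\operatorname{Fix}(\Psi\circ\pi_t)$ is $\Psi(y)$ at $t=0$ and $\operatorname{Fix}\Psi$ at $t=1$. By (2), matched points satisfy
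$$\|z'-z\|\le\frac{\theta|t'-t|}{1-\theta t'}\,\|z-y\| .$$
Let $d_1(t)\le\dots\le d_k(t)$ be the distances from $y$ to the points of the list. For $t'$ near $t$ it follows that
$$|d_i(t')-d_i(t)|\le\frac{\theta|t'-t|}{1-\theta t'}\,d_i(t).$$
So $d_i$ is continuous and its zero set is open and closed. Either $d_i\equiv0$, or the Dini derivatives of $\log d_i$ are bounded in absolute value by $\theta/(1-\theta t)$. The integral of this bound is $\log(1/\delta)$. Therefore $\delta d_i(0)\le d_i(1)\le d_i(0)/\delta$, which gives (4) and (5). ∎

In the two algorithms, $H=\mathbb R^d$ and all values of $\Psi$ lie in $B(0,\frac12)$. The first adapts nested bisection [9] to unordered lists.

***Algorithm 3.1*** — The input is a rational affine subspace $M$ and an accuracy $0<\eta<1$. If $M$ is a point, evaluate $\Psi$ there. Otherwise choose $u$ as in Lemma 3.2 and put
$$\Lambda=8k/\delta,\qquad h_0=\eta\Lambda^{-k},\qquad\eta'=\delta h_0/2 .$$
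Lists $S(M_s)$ are computed recursively to accuracy $\eta'$.

1. For each $i$, bisect $[-1,1]$ according to the computed sign of the $i$th smallest of the numbers $\langle y,u\rangle-s$, $y\in S(M_s)$. Stop at length at most $h_0$. Sort the resulting midpoints as $t_1\le\dots\le t_k$.
2. Choose $h\in\{h_0,h_0\Lambda,\dots,h_0\Lambda^{k-1}\}$ so that no gap $t_{i+1}-t_i$ lies in $(h,\Lambda h]$. Split the $t_i$ into groups at the gaps exceeding $\Lambda h$.
3. For a group of size $\nu$, choose a member $t$ and compute $S(M_t)$. Output the $\nu$ computed points with the smallest values of $|\langle y,u\rangle-t|$.

***Theorem 3.2*** — Let the values of $\Psi$ lie in $B(0,\frac12)\subset\mathbb R^d$. Put $p=\dim M$ and $b=\log(2/\eta)+p(k+1)\log(8k/\delta)$. Algorithm 3.1 returns a list within matching distance $\eta$ of $S(M)$. It uses at most $(Ckb)^p$ evaluations with $O(b)$ digits of accuracy, where $C$ is an absolute constant.

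PROOF: We use induction on $p$. Number the curves of Lemma 3.2 so that $s_1\le\dots\le s_k$. These zeros lie in $[-1,1]$. The $i$th smallest of $f_1(s),\dots,f_k(s)$ vanishes at $s_i$, and its difference quotients lie in $[-2,-\delta]$. Its computed sign can be wrong only within $\eta'/\delta=h_0/2$ of $s_i$. Hence $|t_i-s_i|\le h_0$, also after sorting.

Step 2 is possible because there are $k-1$ gaps and $k$ disjoint intervals.

In step 3, an index $i$ in the group has $|s_i-t|\le kh$, and so $|f_i(t)|\le2kh$. An index outside the group has $|f_i(t)|\ge\delta(\Lambda-1)h\ge7kh$. Since $\eta'\le h$, the selected points approximate precisely the $y_i(t)$ with $i$ in the group. By (3), their distances from the corresponding $y_i(s_i)$ are at most $\eta'+kh/\delta\le\eta$.

Each level makes $O(k\log(2/h_0))$ recursive calls and increases the logarithm of the inverse accuracy by at most $(k+1)\log\Lambda$. This gives the stated bounds. ∎

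*Remark 3.1* : Irrational numbers are not needed. Use a rational orthogonal basis of the direction of $M$, with vectors $w$ of lengths between 1 and 2. Bisect in the variable $s/\|w\|$ and make comparisons by squaring.

We now remove the exponential dependence on the dimension. For a pair $(x,y)$ define the affine function
$$\ell_{x,y}(z)=\langle x-y,\,z-x\rangle .$$
The pairs $(x,y)$ and $(z,z)$ are compatible exactly when $\ell_{x,y}(z)\ge0$. The *cell* of a compatible sequence $X=((x_1,y_1),\dots,(x_j,y_j))$ is
$$D(X)=\{z\in B(0,1):\ \ell_{x_i,y_i}(z)\ge0\text{ for all }i\}.$$

***Algorithm 3.2*** — Let $d\ge2$ and $0<\xi<1$. Put $r_j=\xi(\delta^2/8)^j$ and $\sigma=\delta\xi/4$. Choose $n=O(d^2k\log(dk/\sigma))$ with $n\ge5d^2$ and
$$n^k\,2^de^{-n/(5d)}<(\sigma/d)^d. \tag{6}$$
Call the following procedure on the empty sequence.

*Search$(X)$*, for a compatible sequence $X$ of length $j$. If $j=k$, declare $X$ *terminal* and return. Otherwise start a new run of $n$ rounds of the ellipsoid method, and answer each proposed point $c$ by the first rule that applies.

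1. If $\|c\|>1$, answer $a=c$.
2. If $\ell_{x_i,y_i}(c)<0$ for some $i$, answer $a=y_i-x_i$.
3. Otherwise $X$ together with $(c,c)$ is compatible. Let $\varphi$ and $M$ be given by Lemma 2.3 for these pairs, so that $\dim M\le j$. Compute $\operatorname{Fix}(\Psi\circ\varphi)$ to accuracy $r_{k+1}$ by applying Algorithm 3.1 to $\Psi\circ\varphi$ and $M$.
   - (a) If every computed point is within $r_{j+1}$ of one of $y_1,\dots,y_j$, declare $X$ terminal and return.
   - (b) If not, choose a computed point $y$ farther than $r_{j+1}$ from all the $y_i$. Record $y$ and put $x=\varphi(y)$, evaluated exactly. Call Search on the *child* obtained by appending $(x,y)$ to $X$. Afterwards, return if $x=y$, and otherwise answer $a=x-y$.

Every child is compatible, because $\varphi$ is firmly nonexpansive and $\varphi(y_i)=x_i$. Every sequence of length $j$ that occurs also satisfies
$$\|y_i-y_l\|>r_j\quad(i\ne l),\qquad \operatorname{dist}(y_i,\Psi(x_i))\le2r_{k+1}. \tag{7}$$
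The second inequality holds because $y_i$ is within $r_{k+1}$ of a fixed point of the contraction $\Psi\circ\varphi$ that produced it.

*Lemma 3.4* — Let $X$ be terminal. If $D(X)$ meets $B(x^*,\sigma)$ for some $x^*\in\operatorname{Fix}\Psi$, then $\|x^*-y_i\|\le\xi$ for some pair $(x_i,y_i)$ of $X$.

PROOF: Let $X$ have length $j$. We claim that
$$\sum_{i=1}^j\#\big(\Psi(x_i)\cap B(y_i,2r_{j+1}/\delta)\big)\ge k. \tag{8}$$
If $j=k$, every term is positive by (7). If $X$ was declared terminal in step 3(a), all $k$ fixed points of $\Psi\circ\varphi$ lie in the balls $B(y_i,2r_{j+1})$. Since $(\Psi\circ\varphi)(y_i)=\Psi(x_i)$, inequality (4) for $\Psi\circ\varphi$ gives (8).

Now take $z\in D(X)\cap B(x^*,\sigma)$. By Lemma 2.3 there is a firmly nonexpansive $\varphi'$ with $\varphi'(y_i)=x_i$ and $\varphi'(z)=z$. Put $\Phi=\Psi\circ\varphi'$.

We have $2r_{j+1}/\delta^2=r_j/4$, and the balls $B(y_i,r_j/4)$ are disjoint by (7). By (8), and by (5) applied to $\Phi$, these balls contain at least $k$ fixed points of $\Phi$. By Theorem 3.1 they contain all of them.

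On the other hand,
$$\operatorname{dist}(z,\Phi(z))=\operatorname{dist}(z,\Psi(z))\le2\sigma ,$$
so by (5) some fixed point of $\Phi$ is within $2\sigma/\delta$ of $z$. Hence, for some $i$,
$$\|x^*-y_i\|\le\sigma+2\sigma/\delta+r_j/4\le\xi .\qquad∎$$

*Lemma 3.5* — Every fixed point of $\Psi$ is within $\xi$ of a point recorded by Algorithm 3.2.

PROOF: Consider a call whose sequence $X$ is not terminal. If it returns because $x=y$, its last child has the same cell as $X$.

Otherwise it completes $n$ rounds. Let $z\in D(X)$ lie in the cell of no child. We check that $\langle a,z-c\rangle<0$ in every round.

- In step 1, $\langle c,z-c\rangle\le\|c\|-\|c\|^2<0$.
- In step 2, $\langle a,z-c\rangle=\ell_{x_i,y_i}(c)-\ell_{x_i,y_i}(z)<0$.
- In step 3(b), we have $\ell_{x,y}(z)<0$ because $z$ is not in the child's cell. Also $\ell_{x,y}(c)\ge0$, because $\varphi(y)=x$ and $\varphi(c)=c$. So $\langle a,z-c\rangle=\ell_{x,y}(z)-\ell_{x,y}(c)<0$.

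By Lemma 2.1, the cells of the children cover $D(X)$ except for a set of volume at most $2^de^{-n/(5d)}$.

There are at most $n^k$ nonterminal calls. By (6), the terminal cells therefore cover $B(0,1)$ except for a set of volume less than $(\sigma/d)^d$. For a fixed point $x^*$, the ball $B(x^*,\sigma)$ lies in $B(0,1)$ and has volume at least $(\sigma/d)^d$. So it meets a terminal cell, and Lemma 3.4 applies. ∎

***Theorem 3.3*** — Let $\Psi$ be a $k$-valued $\theta$-contraction of Euclidean $\mathbb R^d$. Let $R\ge1$ bound the norms of the points of $\Psi(0)$, let $0<\varepsilon<1$, and put
$$L=\log_2\frac{4dkR}{(1-\theta)\varepsilon}.$$
A deterministic algorithm returns a list within matching distance $\varepsilon$ of $\operatorname{Fix}\Psi$ in time $(dkL)^{O(\min\{d,k\})}$.

PROOF: *Normalization.* Every fixed point has norm at most $R/\delta$. Project the values of $\Psi$ onto the cube $[-R/\delta,R/\delta]^d$. This does not decrease the multiplicity of any fixed point, so by Theorem 3.1 it leaves $\operatorname{Fix}\Psi$ unchanged. After rescaling by $\delta/(2dR)$ the values lie in $B(0,\frac12)$, and the rescaled $\varepsilon$ still satisfies $\log(1/\varepsilon)=O(L)$.

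If $d\le k$, apply Theorem 3.2 with $M=\mathbb R^d$. Suppose then that $d>k$. Put $\Gamma=8/\delta^2$ and run Algorithm 3.2 with $\xi=\delta\varepsilon\Gamma^{-k^2}/32$.

*Removing false candidates.* For each recorded point $y$, compute $\operatorname{dist}(y,\Psi(y))$ to accuracy $\xi$. Keep $y$ if the result is at most $3\xi$. All the points supplied by Lemma 3.5 are kept. By (5), every point kept is within $\eta=4\xi/\delta$ of a fixed point.

Among the points kept, choose a maximal subset $Y$ whose mutual distances exceed $3\eta$. It has at most $k$ points, and every fixed point is within $4\eta$ of $Y$.

*Recovering multiplicities.* There are fewer than $k^2$ distances between points of $Y$. So we can choose $h=4\eta\Gamma^l$, with $0\le l<k^2$, such that none of them lies in $(h,\Gamma h]$. Being within distance $h$ is then an equivalence relation on $Y$. Choose one representative of each class. Each fixed point is within $2h$ of one representative and farther than $(\Gamma-2)h\ge6h/\delta^2$ from the others.

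For a representative $y$, evaluate $\Psi(y)$ to accuracy $h$. Let $\nu$ be the number of computed values in $B(y,3h/\delta)$. By (4) and (5),
$$\#\big(\operatorname{Fix}\Psi\cap B(y,2h)\big)\le\nu\le\#\big(\operatorname{Fix}\Psi\cap B(y,4h/\delta^2)\big).$$
The two outer numbers are equal. Output $y$ exactly $\nu$ times. The resulting list is within matching distance $2h\le\varepsilon$ of $\operatorname{Fix}\Psi$.

*Cost.* Both $n$ and $\log(1/r_{k+1})$ are polynomial in $d,k,L$. There are $O(n^k)$ rounds in all. Each calls Algorithm 3.1 at most once, in dimension at most $k-1$. Hence there are $(dkL)^{O(k)}$ evaluations. Their arguments and results may be rounded to $(dkL)^{O(1)}$ digits.

The quadratic program of Lemma 2.3 has at most $k$ variables. It is solved exactly by trying each possible support of $\lambda$ and solving the linear optimality conditions. Its solution has length at most a polynomial in $d,k$ times the length of its data. The recursion has depth at most $k$, so all numbers have length $(dkL)^{O(k)}$. This gives the time bound. ∎

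*Remark 3.2* : Suppose that $\Psi$ has Lipschitz constant $1$ for $\mathcal G$ and values in the unit ball. Every fixed point $x$ of $(1-\varepsilon)\Psi$ satisfies $\operatorname{dist}(x,\Psi(x))\le\varepsilon$. So a point with residual $O(\varepsilon)$ can be found within the same bound, with $L=O(\log(2dk/\varepsilon))$.

We return to problem (1). A solution $(z,v)$ is counted as many times as $v$ occurs in $A(z)$.

***Theorem 3.4*** — Let $T:H\to H$ be $\alpha$-strongly monotone and $\beta$-Lipschitz continuous, and let $m:H\to H$ be $\mu$-Lipschitz continuous. Let $A$ be $k$-valued and $\gamma$-Lipschitz continuous for $\mathcal G$. Suppose that, for some $\rho>0$,
$$\theta=2\mu+\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\gamma<1. \tag{9}$$
Then (1) has exactly $k$ solutions, counted with multiplicity.

Suppose further that $H=\mathbb R^d$ and that $T,A,m,P_K$ can be evaluated. Let $R\ge2$ bound $\rho,\beta,\gamma$ and the norms of the values of these four mappings at $0$. Let $\rho$ be a given rational number of length $O(L)$, with $L$ as in Theorem 3.3. Then all the solutions can be computed to matching distance $\varepsilon$ in time $(dkL)^{O(\min\{d,k\})}$.

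PROOF: As in [8], put
$$F(z,v)=m(z)+P_K\big(z-\rho(T(z)-v)-m(z)\big).$$
By the variational characterization of $P_K$, a pair with $v\in A(z)$ solves (1) exactly when $F(z,v)=z$. If $v\in A(z)$ and $v'\in A(z')$ are paired by an optimal matching, then
$$\begin{aligned}\|F(z,v)-F(z',v')\|&\le2\|m(z)-m(z')\|+\|z-z'-\rho(T(z)-T(z'))\|+\rho\|v-v'\|\\&\le\theta\|z-z'\|.\end{aligned}$$

Let $\kappa=\delta/(2+2\bar\gamma)$, where $\bar\gamma\ge\gamma$, and define on $H\times H$
$$\Psi(z,w)=[(F(z,v),\kappa v):v\in A(z)].$$
This is a $k$-valued $(1-\delta/2)$-contraction. Its fixed points are the points $(z,\kappa v)$ for which $(z,v)$ solves (1), with the same multiplicities. Apply Theorems 3.1 and 3.3, the latter with $\bar\gamma=R$ and accuracy $\kappa\varepsilon$. ∎

*Remark 3.3* : If $K$ is a cone with dual cone $K^*$, then (1) is equivalent to the quasicomplementarity problem
$$v\in A(z),\quad z-m(z)\in K,\quad T(z)-v\in K^*,\quad\langle T(z)-v,\,z-m(z)\rangle=0 .$$
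Theorem 3.4 therefore applies to this problem too. We use $K^*$ here, whereas [8] uses $(m(z)+K)^*$. The latter also requires $\langle T(z)-v,m(z)\rangle\ge0$, which does not follow from (1).

Our last theorem uses only the Hausdorff condition of [8].

***Theorem 3.5*** — Let $T$ and $m$ be as in Theorem 3.4. Let $A$ have nonempty finite values and be $\gamma$-Lipschitz continuous for the Hausdorff distance, and assume (9).

(i) If every $A(z)$ has at most two points, then (1) has one or two distinct solutions. Under the computational assumptions of Theorem 3.4, all of them can be found to accuracy $\varepsilon$ in time polynomial in $d$ and $L$.

(ii) For every $\theta\in[\frac12,1)$ there is an example in $H=\mathbb R$ in which every $A(z)$ has at most three points and (1) has at least $2\theta/(1-\theta)$ solutions, at mutual distances at least $\frac23$.

PROOF: (i) Count a singleton value twice. A bipartite graph with two vertices on each side and no isolated vertex has a perfect matching. Hence the Hausdorff and matching distances agree, and Theorem 3.4 applies with $k=2$.

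(ii) Take $K=\mathbb R$, $T=I$, $m=0$ and $\rho=1$. On each interval $[j,j+1]$, $j\in\mathbb Z$, put
$$A(z)=\{\theta(z-1),\ \theta(z+1),\ \theta(2j+1-z)\}.$$
These sets agree at the integers. So $A$ is $\theta$-Lipschitz continuous for the Hausdorff distance, and (9) holds with this $\theta$.

Problem (1) reads $z=v\in A(z)$. The point $z_j=\theta(2j+1)/(1+\theta)$ lies in $(j,j+1)$ whenever $-\theta/\delta-1<j<\theta/\delta$, and it is then a solution. There are at least $2\theta/\delta$ such integers $j$. Consecutive points $z_j$ differ by $2\theta/(1+\theta)\ge\frac23$. ∎

## 4. CONCLUDING REMARKS

Under the contraction condition (9), a Lipschitz term with $k$ values counted with multiplicity produces exactly $k$ solutions. When $k$ or $d$ is fixed, all of them can be computed at a cost polynomial in the remaining parameter and in $L$. For listing all the solutions, Theorem 3.5 shows that multiplicities can be dispensed with for two values but not for three.

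We have not decided whether the time in Theorem 3.3 can be made polynomial in $d$ and $k$ together. The method uses the finiteness of the values, and it does not cover general compact or convex values.

## REFERENCES

1. F. J. Almgren, Jr., *Almgren's Big Regularity Paper*, World Scientific, 2000.
2. D. Azagra, E. Le Gruyer and C. Mudarra, Kirszbraun's theorem via an explicit formula, *Canad. Math. Bull.* **64** (2021), 142-53.
3. C. Bargetz and S. Reich, Generic convergence of sequences of successive approximations in Banach spaces, arXiv:1903.10924.
4. H. H. Bauschke and X. Wang, Firmly nonexpansive and Kirszbraun-Valentine extensions: a constructive approach via monotone operator theory, *Contemp. Math.* **513** (2010), 55-64.
5. X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, arXiv:2403.19911.
6. C. Daskalakis, G. Farina and B. H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863.
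7. C. De Lellis and E. Spadaro, $Q$-valued functions revisited, *Mem. Amer. Math. Soc.* **211** (2011), no. 991.
8. X. P. Ding, A new class of generalized strongly nonlinear quasivariational inequalities and quasicomplementarity problems, *Indian J. Pure Appl. Math.* **25** (1994), 1115-28.
9. J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, arXiv:1811.03841.
10. M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
11. S. Haslebacher, J. Lill, P. Schnider and S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, arXiv:2503.16089.
12. Z. Huang, L. Khachiyan and K. Sikorski, Approximating fixed points of weakly contracting mappings, *J. Complexity* **15** (1999), 200-13.
13. J. T. Markin, A fixed point theorem for set valued mappings, *Bull. Amer. Math. Soc.* **74** (1968), 639-40.
14. S. B. Nadler, Jr., Multi-valued contraction mappings, *Pacific J. Math.* **30** (1969), 475-88.
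15. K. Sikorski, C. W. Tsay and H. Woźniakowski, An ellipsoid algorithm for the computation of fixed points, *J. Complexity* **9** (1993), 181-200.
16. E.-V. Vlatakis-Gkaragkounis and P. Xiong, On the complexity of finding fixed points for set-valued contractions, arXiv:2609.14101.
17. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, preprint, arXiv:2612.20066.
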